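# Phase Transitions for Recognizing a 1-Dependent Normal Population from Unlabeled Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a $p$-dimensional 1-dependent normal population with adjacent correlation $\rho_n$, where $p\to\infty$, $\log p=o(n)$ and $\rho_n\sqrt{n/\log p}\to\lambda\in\mathbb R$. The largest entry of the sample covariance matrix ignores the labels of the coordinates. We ask when any statistic with this property can distinguish the tridiagonal correlation matrix from one having the same entries in other positions. Suppose that $p^{1-o(1)}$ groups of $k$ coordinates are closed into cycles, while the remaining $p^{1-o(1)}$ coordinates still form a chain. We prove that the total variation distance between the unlabeled samples jumps from $0$ to $1$ at $|\lambda|=1/\sqrt3$ for $k=3$, and at $|\lambda|=\sqrt2(1-k^{-1/2})$ for each fixed $k\ge4$. Under the same assumption on the chain, we find the critical exponent for the number of cycles of each length. We also find the threshold when the cycle is replaced by any fixed graph with as many edges as vertices. The proofs combine Lindeberg replacement with a signed version of path rotation.

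## 1. Introduction and Main Results

The coordinates of high-dimensional data often come in no meaningful order. Many procedures for covariance matrices are therefore invariant under relabeling. Such procedures can detect very weak dependence, but it is less clear when they can recognize its shape.

Let $\mathcal M_{n,p}=(X_{k,i})$ be an $n\times p$ matrix with independent centered normal rows, and set
$$J_n=\max_{i<j}\frac1n\sum_{k=1}^nX_{k,i}X_{k,j}.$$
Maxima of this kind were studied by Jiang (2004) for independent coordinates, and by Cai and Jiang (2011) and Fan and Jiang (2019) under dependence. Our starting point is Zhang et al. (2024), who treat the tridiagonal correlation matrix $\boldsymbol R$ with adjacent entries $\rho_n$. For finite $\lambda$, their law of large numbers reads as follows.

**Lemma 1.1** (Corollary 1.9 of Zhang et al., 2024)**.** *Suppose the rows are $N_p(\mathbf 0,\boldsymbol R)$, $p\to\infty$, $\log p=o(n^{1/3})$ and $\rho_n\sqrt{n/\log p}\to\lambda\in\mathbb R$. Then $\sqrt{n/\log p}\,J_n\to\max\{2,\lambda+\sqrt2\}$ in probability.*

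Thus $J_n$ has a phase transition at $2-\sqrt2$. Jiang and Pham (2023) found the same constant for autoregressive populations. Zhang et al. (2024, Example 4.2) go on to use $J_n$ as a test of the tridiagonal structure. Since $J_n$ does not know which coordinates are adjacent, this raises a question. *How large must $\lambda$ be before any statistic that ignores the labels can tell that the correlations form a chain?*

For a graph $G$ on $p$ vertices with adjacency matrix $\boldsymbol A_G$, put $\boldsymbol R_G=\boldsymbol I+\rho_n\boldsymbol A_G$. Write $L_m$ for the path and $C_m$ for the cycle on $m$ vertices, so that $\boldsymbol R=\boldsymbol R_{L_p}$. Let $P_G$ be the law of $\mathcal M_{n,p}$ with rows $N_p(\mathbf 0,\boldsymbol R_G)$, and let $\bar P_G$ be its law after a uniformly random permutation of the columns. We study
$$d_n(G)=d_{\rm TV}(\bar P_G,\bar P_{L_p}).$$
Call a test *label-free* if it is invariant under column permutations. Then $d_n(G)$ is the largest difference between the power and the size of a label-free test. Each alternative in our theorems has $p-1$ edges, so its correlation matrix has exactly the same entries as $\boldsymbol R$.

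The closest results concern hidden structures in other models. Jiao et al. (2025) determine when unmatched Gaussian pairs can be distinguished from independent data. Janson (1994), Wee and Mao (2025) and Addario-Berry et al. (2026) compare random graphs containing a planted matching or spanning subgraph with unstructured graphs of the same density. Bagaria et al. (2020) study recovery of a Hamiltonian cycle from independent edge weights. When both hypotheses contain planted structure, Skeja et al. (2026) obtain sharp thresholds for low-degree polynomial tests. In our problem both hypotheses are structured, the sample covariances are dependent, and the lower bounds hold for all label-free tests. We know of no earlier threshold for it.

**Assumption 1.2.** $p=p_n\to\infty$, $\log p=o(n)$ and $\rho_n\sqrt{n/\log p}\to\lambda\in\mathbb R$.

**Assumption 1.3.** The graph $G_n$ has $p$ vertices, and one of its components is a path on $m=m_n=p^{1-o(1)}$ vertices.

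Assumption 1.3 allows $m/p\to0$. Define
$$\kappa=\kappa(\lambda)=\begin{cases}(1-\lambda^2)/2,&\lambda^2\le1/2,\\ (1-|\lambda|/\sqrt2)_+^2,&\lambda^2>1/2.\end{cases}$$
We first consider alternatives with the same degree sequence as $L_p$.

**Theorem 1.4.** *Under Assumptions 1.2 and 1.3, suppose the other components of $G_n$ are cycles, $N_{n,k}$ of them of length $k$. Fix $\varepsilon>0$.*

*(i) If, for all large $n$, $N_{n,k}\le p^{k\kappa-\varepsilon}$ for every $k\ge3$, then $d_n(G_n)\to0$.*

*(ii) If $N_{n,k}\ge p^{k\kappa+\varepsilon}$ for some fixed $k\ge3$ and all large $n$, then $d_n(G_n)\to1$.*

Solving $k\kappa(\lambda)=1$ gives an infinite sequence of phase transitions.

**Corollary 1.5.** *Under Assumptions 1.2 and 1.3, suppose the rest of $G_n$ consists of $p^{1-o(1)}$ disjoint copies of $C_k$, with $k$ fixed. Put*
$$\lambda_3=\frac1{\sqrt3},\qquad \lambda_k=\sqrt2\Big(1-\frac1{\sqrt k}\Big)\quad(k\ge4).$$
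*Then $d_n(G_n)\to0$ if $|\lambda|<\lambda_k$, and $d_n(G_n)\to1$ if $|\lambda|>\lambda_k$.*

For a connected graph $H$ with $v\ge3$ vertices and $e$ edges, set
$$\Lambda(H)=\begin{cases}1/\sqrt e,&v=3,\\ (\sqrt v-1)\sqrt{2/e},&v\ge4.\end{cases}\tag{1.1}$$
Theorem 1.4 covers repeated blocks that are 2-regular. The next theorem covers all other fixed blocks that preserve the number of edges.

**Theorem 1.6.** *Let $B$ be a fixed graph, not necessarily connected, that has as many edges as vertices and is not 2-regular. Let $\Lambda^*(B)$ be the minimum of $\Lambda(H)$ over connected subgraphs $H$ of $B$ with at least three vertices. Under Assumptions 1.2 and 1.3, suppose the rest of $G_n$ consists of $p^{1-o(1)}$ disjoint copies of $B$. Then*
$$d_n(G_n)\to\begin{cases}0,&|\lambda|<\Lambda^*(B),\\1,&|\lambda|>\Lambda^*(B).\end{cases}$$

We add some remarks.

*Remark 1.7.* For a single edge, the second expression in (1.1) equals $2-\sqrt2$, the constant of Lemma 1.1. Moreover,
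$$\lambda_3<2-\sqrt2<\lambda_4<\lambda_5<\cdots\uparrow\sqrt2.$$
So triangles become visible slightly before $J_n$ reacts to the dependence, and all longer cycles become visible afterwards.

*Remark 1.8.* If the roughly $p^v$ possible copies of $H$ were independent observations, the sparse mixture boundary of Ingster (1997) and Donoho and Jin (2004) would give (1.1). The difficulty is to prove that no statistic does better. For $\lambda\ne0$, both hypotheses are asymptotically singular to independence, because a row sum has variance $p+2(p-1)\rho_n$ and $n\rho_n^2\to\infty$. We therefore compare the two mixtures directly, replacing one block at a time. Each replacement is estimated by a signed form of the path rotation of Pósa (1976).

*Remark 1.9.* The rotations use the long path of Assumption 1.3. We make no claim for alternatives without such a path, or at the critical values themselves.

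## 2. Proof of Main Results

Assumption 1.2 holds throughout. All graphs have degrees bounded independently of $n$, and all estimates are uniform under a given degree bound. Since $\rho_n\to0$, the eigenvalues of $\boldsymbol R_G$ tend uniformly to $1$.

### 2.1. Some Notation

We use formal linear combinations of unlabeled graphs, with disjoint union as the product. If every $G_i$ has $p$ vertices, let $\|\sum c_iG_i\|$ be the $L^1$ norm of the density of $\sum c_i\bar P_{G_i}$. For any labeling of the $G_i$, this is at most the corresponding norm of $\sum c_iP_{G_i}$. Note that $2d_n(G)=\|G-L_p\|$.

If $F$ is a set of non-edges of $G$, we call
$$\Delta_FG=\sum_{F'\subset F}(-1)^{|F\setminus F'|}(G\cup F')$$
a *diagram*. Its *solid* edges are those of $G$, and its *dashed* edges are those of $F$. For any one edge of a diagram,
$$\text{solid}=\text{absent}+\text{dashed}.\tag{2.1}$$
The diagram has *type* $(v,e)$ if $|F|=e$ and at least $v$ endpoints of dashed edges are isolated in $G$.

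A linear combination of diagrams is *bounded* if the sum of its absolute coefficients and its numbers of dashed edges are bounded in terms of the fixed parameters. The product of a diagram of type $(v,e)$ with a bounded combination is a bounded combination of diagrams of type $(v,e)$: expand the second factor into graphs.

For $r\in(1,2]$, put
$$\alpha=1-1/r,\qquad\beta=(r-1)\lambda^2/2.$$
Call $r$ *admissible* if $\alpha>\beta$, that is, if $r\lambda^2<2$.

Let $m$ be as in Assumption 1.3, and let $\mathcal I$ be the set of integers in $[m/3,2m/3]$. For fixed $K\ge1$ and $M\in\mathcal I$, let $\ell=(\ell_1,\dots,\ell_{2K})$ be uniform on the nonnegative integer vectors with sum $M-2K$. Define
$$Z_M=E\prod_{j=1}^KL_{\ell_{2j-1}+2+\ell_{2j}}.$$
We view the $j$th path as one middle edge with two *legs*, having $\ell_{2j-1}$ and $\ell_{2j}$ vertices.

Finally, let $\hat\rho_{ij}$ be the cosine of the angle between columns $i$ and $j$. For $\lambda\ne0$ and $t>0$, let $\Gamma_t$ be the graph that joins $i$ and $j$ when
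$$\operatorname{sgn}(\lambda)\,\hat\rho_{ij}>t\sqrt{(\log p)/n}.$$

### 2.2. Auxiliary Results

The following propositions are proved in Section 3. The first three give the lower bounds.

**Proposition 2.1.** *Suppose $|\lambda|<\sqrt2$, and fix $K$. If $a\ge m$ and $G$ has $p-a$ vertices, then*
$$\Big\|GL_a-\frac1{|\mathcal I|}\sum_{M\in\mathcal I}GL_{a-M}Z_M\Big\|\to0.$$

**Proposition 2.2.** *Fix $v,e\ge1$ and an admissible $r$. For every sufficiently large fixed $K$,*
$$\|DZ_M\|\le p^{-v\alpha+e\beta+o(1)},$$
*uniformly over $M\in\mathcal I$ and diagrams $D$ of type $(v,e)$ on $p-M$ vertices.*

**Proposition 2.3.** *(i) Fix $k\ge3$. For $a>2k$, $C_kL_a-L_{a+k}$ is a bounded combination of diagrams of types $(e,e)$ with $e\ge k$.*

*(ii) Fix $q\ge2$. For $a,k>4q$, $C_kL_a-L_{a+k}$ is a bounded combination of diagrams of types $(e-1,e)$ with $e\ge q$.*

*(iii) Fix a graph $B$ with $b$ vertices and $b$ edges. For $a>8$, $BL_a-L_{a+b}$ is a bounded combination of diagrams of types $(4,4)$, $(e+1,e)$ with $e\ge2$, and $(v(H),e(H))$ with $H\subset B$ connected and $v(H)\ge3$.*

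The next two propositions supply the tests.

**Proposition 2.4.** *Let $\lambda\ne0$, and let $H$ be a fixed connected graph with $v$ vertices and $e\ge v$ edges. Suppose at least $p^\gamma$ components of $G_n$ contain $H$, where $\gamma>(\sqrt v-|\lambda|\sqrt{e/2})_+^2$ is fixed. Then $d_n(G_n)\to1$.*

**Proposition 2.5.** *We have $d_n(G_n)\to1$ in each of the following cases.*

*(i) $G_n$ has at least $p^{3\kappa+\varepsilon}$ triangles, for a fixed $\varepsilon>0$.*

*(ii) $\lambda^2>1/2$, $G_n$ has no triangle, and $G_n$ has $p^{1-o(1)}$ more copies of $L_3$ than $L_p$ has.*

### 2.3. Proof of Theorem 1.4

*Proof:* Suppose $|\lambda|<\sqrt2$. Write $G_n=B_1\cdots B_NL_m$, where $B_j$ has $b_j$ vertices, and put $a_j=p-M-b_1-\dots-b_j\ge m/3$. Applying Proposition 2.1 to $L_p$ and to $G_n$, and then telescoping, gives
$$2d_n(G_n)\le o(1)+\max_{M\in\mathcal I}\sum_{j=1}^N\big\|B_1\cdots B_{j-1}(B_jL_{a_j}-L_{a_j+b_j})Z_M\big\|.\tag{2.2}$$

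(i) If $\kappa=0$, then $G_n=L_p$ for large $n$. Otherwise $|\lambda|<\sqrt2$. Take $r=\min\{2,\sqrt2/|\lambda|\}$, for which $\alpha-\beta=\kappa$. Fix $q$ with $q\kappa\ge2$, and take $K$ large enough for the finitely many types that occur below.

By Propositions 2.2 and 2.3(i), a cycle of length $k\le4q$ contributes at most $p^{-k\kappa+o(1)}$ to (2.2). By Proposition 2.3(ii), a longer cycle contributes at most $p^{\alpha-q\kappa+o(1)}\le p^{-3/2+o(1)}$. Hence
$$2d_n(G_n)\le o(1)+\sum_{k=3}^{4q}N_{n,k}\,p^{-k\kappa+o(1)}+p^{-1/2+o(1)}\to0.$$

(ii) For $k=3$, use Proposition 2.5(i). For $k\ge4$, the bound $N_{n,k}\le p$ forces $\kappa<1/4$. Thus $\lambda^2>1/2$ and $k\kappa=(\sqrt k-|\lambda|\sqrt{k/2})_+^2$, so Proposition 2.4 applies with $H=C_k$. □

### 2.4. Proof of Theorem 1.6

*Proof:* Since $B$ has average degree two, it contains $L_3$. Hence $\Lambda^*(B)^2\le1/2$.

*Case (i): $|\lambda|<\Lambda^*(B)$.* Every $r\in(1,2]$ is admissible. We check that each type in Proposition 2.3(iii) satisfies $v\alpha-e\beta>1$ for some $r$.

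For the types $(4,4)$ and $(e+1,e)$ with $e\ge2$, take $r=2$, so that $\alpha=1/2$ and $\beta<1/4$. For a subgraph $H$, take $r=2$ if $v=3$ and $r=\sqrt v/(\sqrt v-1)$ if $v\ge4$. Then $v\alpha-e\beta$ equals
$$\frac{3-e\lambda^2}2\qquad\text{or}\qquad\sqrt v-\frac{e\lambda^2}{2(\sqrt v-1)},$$
respectively. This exceeds $1$ because $|\lambda|<\Lambda(H)$. For large $K$, Proposition 2.2 now makes every summand of (2.2) uniformly $o(1/p)$, and so $d_n(G_n)\to0$.

*Case (ii): $|\lambda|>\Lambda^*(B)$.* Let $H$ attain the minimum. A tree with $v\ge4$ has $\Lambda^2=2(\sqrt v-1)/(\sqrt v+1)\ge2/3$. So if $v(H)\ge4$, then $e(H)\ge v(H)$, and Proposition 2.4 applies with $\gamma<1$ close to $1$.

If $H=C_3$, then $3\kappa<1$ and Proposition 2.5(i) applies.

If $H=L_3$, then $B$ has no triangle, because $\Lambda(C_3)<\Lambda(L_3)$. The number of copies of $L_3$ in $B$ is
$$\sum_{x\in B}\binom{\deg x}2=v(B)+\frac12\sum_{x\in B}(\deg x-2)^2\ge v(B)+1.$$
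Since $L_a$ has $a-2$ copies, Proposition 2.5(ii) applies. □

## 3. Proof of Auxiliary Results

### 3.1. Some Technical Tools

Given $G$, put $\Omega=\boldsymbol R_G^{-1}$, and let $W_x$ be column $x$ of $\mathcal M_{n,p}\Omega$. It depends only on the data in the component of $x$. The norm $\|\cdot\|_r$ is taken under $P_G$, with $r\in(1,2]$.

**Lemma 3.1.** *Suppose $G'$ differs from $G$ in at most $e$ edges, where $e$ is fixed. Then $dP_{G'}/dP_G$ is a function of the $W_x$ at the endpoints of these edges, and $\|dP_{G'}/dP_G\|_r\le p^{e\beta+o(1)}$.*

*Proof:* Let $V=\boldsymbol R_{G'}-\boldsymbol R_G$. The first assertion follows from
$$\boldsymbol R_{G'}^{-1}-\Omega=-\Omega(V-V\boldsymbol R_{G'}^{-1}V)\Omega.$$
The eigenvalues $\mu_i$ of $\Omega^{1/2}V\Omega^{1/2}$ satisfy $\sum\mu_i^2\le2e\rho_n^2(1+o(1))$. A Gaussian integral gives
$$\log\Big\|\frac{dP_{G'}}{dP_G}\Big\|_r^r=-\frac n2\sum_i\big[(r-1)\log(1+\mu_i)+\log(1-(r-1)\mu_i)\big].$$
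The right side equals $(1+o(1))\frac n4r(r-1)\sum\mu_i^2$, which is at most $(re\beta+o(1))\log p$. □

The next lemma is a dependent version of the inequality of von Bahr and Esseen (1965).

**Lemma 3.2.** *Let $S_1,\dots,S_s$ be vertex sets, with no vertex in more than three of them. Let $g_i$ be a centered function of $(W_x)_{x\in S_i}$. For large $n$,*
$$\Big\|\sum_ig_i\Big\|_r^r\le4^r\sum_i\|g_i\|_r^r.$$

*Proof:* We may assume that the spectrum of $\Omega$ lies in $[1/2,2]$. Write $W=Y\Omega^{1/2}$, where $Y$ is standard Gaussian. Let $\Pi_i$ be the orthogonal projection onto the span of $\{\Omega^{1/2}\mathbf e_x:x\in S_i\}$. Then $|\Pi_iz|^2\le2\sum_{x\in S_i}(\Omega^{1/2}z)_x^2$, so $\sum_i\Pi_i\le12\boldsymbol I$.

Let $E_i$ denote conditional expectation given $(W_x)_{x\in S_i}$. On the $j$th Wiener chaos it acts as $(\boldsymbol I_n\otimes\Pi_i)^{\otimes j}$ (Janson, 1997, Chapter 4). For $j\ge1$, this is dominated by the projection acting on the first factor alone. Therefore $\sum_i\|(E_i-E)g\|_2^2\le12\|g\|_2^2$ for every $g$.

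By duality, the map $(g_i)\mapsto\sum_i(E_i-E)g_i$ has norm at most $\sqrt{12}$ from $\ell^2(L^2)$ to $L^2$. Its norm from $\ell^1(L^1)$ to $L^1$ is at most $2$. Riesz–Thorin interpolation finishes the proof. □

**Lemma 3.3.** *If $S\subset\{1,\dots,2K\}$ and $|S|\le K$, then $E\prod_{i\in S}(1+\ell_i)^{-\alpha}\le p^{-|S|\alpha+o(1)}$, uniformly in $M\in\mathcal I$.*

*Proof:* The number of possible vectors $\ell$ is of order $M^{2K-1}$. At most $(M+1)^{2K-1-|S|}$ of them have given coordinates on $S$. Now use $\sum_{j\le M}(1+j)^{-\alpha}=O(M^{1-\alpha})$ and $M=p^{1-o(1)}$. □

**Lemma 3.4.** *Let $\lambda\ne0$ and $t>0$, and put $I_0=t^2/2$ and $I_1=(t-|\lambda|)_+^2/2$. If $F$ is a set of pairs of fixed size, exactly $j$ of which are edges of $G$, then*
$$P_G(F\subset\Gamma_t)=p^{-(|F|-j)I_0-jI_1+o(1)}.$$

*Proof:* For $xy\in F$, let $T_{xy}=(n\log p)^{-1/2}\sum_kX_{k,x}X_{k,y}$. The products $X_{1,x}X_{1,y}$ have covariance matrix tending to the identity, and uniformly bounded exponential moments near zero. As $\log p=o(n)$, Taylor expansion gives
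$$\frac1{\log p}\log E\exp\Big(\log p\sum_F\theta_{xy}T_{xy}\Big)\to\lambda\sum_{F\cap G}\theta_{xy}+\frac12\sum_F\theta_{xy}^2.$$
By the Gärtner–Ellis theorem, $(T_{xy})$ satisfies a large deviation principle with speed $\log p$ and rate $\frac12\sum_F(z_{xy}-\lambda\mathbf 1_{xy\in G})^2$.

For fixed $\delta>0$, the squared norms of the columns involved lie in $[(1-\delta)n,(1+\delta)n]$ except with probability $O(e^{-c_\delta n})$. This is smaller than every power of $p$. Minimizing the rate over the relevant orthants and letting $\delta\to0$ proves the formula. It is uniform because only finitely many induced graphs occur. □

### 3.2. Proofs of Propositions 2.1 and 2.2

**The proof of Proposition 2.1.** Choose an admissible $r$. If $e_1,\dots,e_s$ are distinct edges of a path component of a graph $G'$, then Lemmas 3.1 and 3.2 give
$$\Big\|G'-\frac1s\sum_{i=1}^s(G'\setminus e_i)\Big\|\le s^{-\alpha}p^{\beta+o(1)}.\tag{3.1}$$
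So replacing $L_a$ by the average of $L_{a-M}L_M$ costs at most $p^{-\alpha+\beta+o(1)}$.

Next fix $M$. Joining the $K$ paths of $Z_M$ end to end gives $L_M$. Delete the $K-1$ joining edges one at a time. At the $j$th deletion, condition on $s=\ell_{2j}+\ell_{2j+1}$ and on the other coordinates of $\ell$. The graph before the deletion is then fixed, and the deleted edge is uniform over $s+1$ positions. By (3.1) and Lemma 3.3, each deletion costs at most $p^{-\alpha+\beta+o(1)}\to0$. □

**The proof of Proposition 2.2.** The plan is to move the isolated endpoints of $D$ to random positions inside long paths, where Lemma 3.2 applies.

*Step 1: rotations.* We rewrite $DZ_M$ by a procedure that does not depend on $\ell$. In each diagram produced, certain path components of the solid graph are designated as *sites*. A site consists of a *core*, which is a path on at most three vertices, and at most one leg at each end of the core. Legs of length zero count as legs. Every core contains an endpoint of a dashed edge, and no leg contains one. A site with two legs is *free*. Initially the sites are $v$ isolated endpoints of $D$, so $2v$ legs are missing in total.

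Suppose some site is not free, and let $x$ be an end of its core at which a leg is missing. Take an unused path of $Z_M$, with middle edge $yy'$. Displaying only the pairs $xy$ and $yy'$, and applying (2.1) in two ways to the diagram in which both are solid, we obtain
$$\begin{aligned}[xy\text{ absent},\,yy'\text{ solid}]={}&[xy\text{ solid},\,yy'\text{ absent}]\\&+[xy\text{ solid},\,yy'\text{ dashed}]\\&-[xy\text{ dashed},\,yy'\text{ solid}].\end{aligned}\tag{3.2}$$
The sites are updated as follows.

- In the first term, the core of $x$ gains $y$, and its site gains the leg at $y$. The component of $y'$ is not a site.
- In the second term, the site of $x$ changes in the same way, and $y'$ with its leg becomes a new site.
- In the third term, the whole path with core $yy'$ becomes a new free site.

The first term has one fewer missing leg. Each of the other two has the same number of missing legs, one more site and one more dashed edge. A core grows only when it gains a leg, so it never exceeds three vertices.

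Fix an integer $J\ge2v\alpha/(\alpha-\beta)$. Apply (3.2) to each term until all its sites are free or $J$ dashed edges have been added. This takes at most $2v+J$ steps, so $K\ge2v+J$ paths suffice. We obtain at most $3^{2v+J}$ terms, all of bounded degree.

*Step 2: a single term.* We claim that a term with $f$ free sites and $e'$ dashed edges has, after averaging over $\ell$, norm at most
$$p^{-f\alpha+e'\beta+o(1)}.\tag{3.3}$$
Condition on the total leg lengths $s_1,\dots,s_f$ of the free sites and on all other leg lengths. The solid graph is now determined up to isomorphism, and we fix a labeled version $G$. The positions $i_a\in\{0,\dots,s_a\}$ of the free cores are independent and uniform. They determine the dashed set $F_{\mathbf i}$, where $\mathbf i=(i_1,\dots,i_f)$. Put
$$\Psi_{\mathbf i}=\sum_{F'\subset F_{\mathbf i}}(-1)^{|F_{\mathbf i}\setminus F'|}\frac{dP_{G\cup F'}}{dP_G}.$$
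By Lemma 3.1, $\|\Psi_{\mathbf i}\|_r\le p^{e'\beta+o(1)}$, and $\Psi_{\mathbf i}$ depends on the data in a free site only through the $W_x$ in its core.

Different components are independent under $P_G$. Integrating out a free site replaces each likelihood ratio by the ratio of the marginal laws of the other columns. This ratio is unaffected by adding to $F'$ an edge with an endpoint in that site. Since $F_{\mathbf i}$ contains such an edge, the alternating sum vanishes. Thus $\Psi_{\mathbf i}$ is centered in each free site, conditionally on all other components.

We may therefore apply Lemma 3.2 conditionally in each free site in turn, which gives
$$\Big\|\sum_{\mathbf i}\Psi_{\mathbf i}\Big\|_r^r\le4^{fr}\sum_{\mathbf i}\|\Psi_{\mathbf i}\|_r^r.$$
The average of the $\Psi_{\mathbf i}$ consequently has $L^1$ norm at most $p^{e'\beta+o(1)}\prod_a(1+s_a)^{-\alpha}$. Different sites have different legs, and $f\le K$, so Lemma 3.3 yields (3.3).

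*Step 3: summation.* A term with $j$ added dashed edges has $v+j$ sites. If all are free, its exponent in (3.3) is $-v\alpha+e\beta-j(\alpha-\beta)$. Otherwise $j=J$ and at most $2v$ sites are not free, so its exponent is at most
$$-v\alpha+e\beta+2v\alpha-J(\alpha-\beta).$$
In both cases the exponent is at most $-v\alpha+e\beta$. □

### 3.3. Proof of Proposition 2.3

Let $D_j$ be the path on $j$ vertices with every edge dashed. In particular, $D_1$ is an isolated vertex. Apply (2.1) along $L_a$ from one end, stopping at the first absent edge or after $q$ dashed edges. For $a>q$, this gives
$$L_a=\sum_{j=1}^qD_jL_{a-j}+(\text{a diagram of type }(q,q)).\tag{3.4}$$
Similar recursions connect one-dependent processes with symmetric functions; see Borodin et al. (2010).

Introduce indeterminates $u_1,\dots,u_q$ and the characteristic polynomial
$$\chi(z)=z^q-\sum_{j=1}^qu_jz^{q-j}.$$
To count dashed edges, we substitute
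$$u_1=1,\qquad u_j=\delta^{j-1}c_j\quad(j\ge2),\tag{3.5}$$
and let $\delta\to0$. One root $\zeta$ of $\chi$ then equals $1+c_2\delta+O(\delta^2)$. The other roots, divided by $\delta$, converge to the roots of
$$\psi(z)=z^{q-1}+\sum_{j=2}^qc_jz^{q-j}.$$

**Lemma 3.5.** *Fix $q\ge2$, $1\le h\le q$ and $\nu\in\{1,2\}$. Let $f(u;z_1,\dots,z_\nu)$ be a fixed polynomial, homogeneous for $\deg u_j=j$ and $\deg z_l=1$. Suppose that $f(u;\zeta,\dots,\zeta)=O(\delta^h)$ under (3.5), for every $c$. For $a_1,\dots,a_\nu>2q$, consider the linear map*
$$\prod_ju_j^{n_j}\prod_lz_l^{i_l}\longmapsto\prod_jD_j^{n_j}\prod_lL_{a_l+i_l}.\tag{3.6}$$
*The image of $f$ is a bounded combination of diagrams of types $(q,q)$ and $(e+1,e)$ with $e\ge h$.*

*Proof:* Division by the monic homogeneous polynomials $\chi(z_l)$ gives a homogeneous identity
$$(z_1\cdots z_\nu)^{2q}f=\sum_l\chi(z_l)g_l+f_0,$$
where $f_0$ has degree less than $q$ in each $z_l$. Apply (3.6) with $a_l-2q$ in place of $a_l$. The left side becomes the required image, and homogeneity ensures that all terms have the same number of vertices. By (3.4), the multiples of $\chi(z_l)$ give diagrams of type $(q,q)$.

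To treat $f_0$, choose $c$ such that $\psi$ has distinct roots. For small $\delta\ne0$, $f_0$ is the Lagrange interpolant of the left side on the grid of roots of $\chi$. The point $(\zeta,\dots,\zeta)$ contributes $O(\delta^h)$ to its coefficients. At a grid point with $j\ge1$ small coordinates, the value is $O(\delta^{2qj})$ and the basis polynomial has coefficients $O(\delta^{-(q-2)j})$. Hence all coefficients of $f_0$ are $O(\delta^h)$.

This holds for a dense set of $c$. By homogeneity, distinct monomials of $f_0$ remain distinct when $u_1=1$. So every monomial of $f_0$ has $e:=\sum_j(j-1)n_j\ge h$. The dashed edges of its image form a forest with $e$ edges, whose at least $e+1$ endpoints are isolated in the solid graph. □

**The proof of Proposition 2.3.** (i) Take $q=h=k$, and apply (2.1) to every edge of $C_k$. The fully dashed cycle has type $(k,k)$. In every other term, a given vertex lies in a maximal dashed arc with $j$ vertices, in one of $j$ positions. The remaining vertices split into consecutive arcs. With $U(z)=\sum_{j\le k}u_jz^j$, these terms therefore add up to
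$$\pi_k(u)=[z^k]\frac{zU'(z)}{1-U(z)},$$
evaluated at $u_j=D_j$.

If $\zeta_1,\dots,\zeta_k$ are the roots of $\chi$, then $1-U(z)=\prod_i(1-\zeta_iz)$. Thus $\pi_k=\sum_i\zeta_i^k=\zeta^k+O(\delta^k)$. Apply Lemma 3.5 to $f=\pi_k(u)-z^k$.

(ii) Apply (2.1) to one edge of $C_k$. If it is dashed, continue in each direction until an edge is absent or $q$ further edges are dashed. Do the same in $L_{k+a}$, starting from the edge between vertices $k$ and $k+1$.

Whenever one direction reaches $q$ dashed edges, we obtain a dashed path with $e\ge q$ edges. Its inner vertices are isolated in the solid graph, so the diagram has type $(e-1,e)$. The two terms $L_kL_a$ cancel. What remains of $C_kL_a-L_{k+a}$ is
$$\sum_{i,j=1}^qD_{i+j}\big(L_{k-i-j}L_a-L_{k-i}L_{a-j}\big).$$
Apply Lemma 3.5 to each difference, with $h=q$, $f=z_2^j-z_1^j$, $a_1=k-i-j$ and $a_2=a-j$.

(iii) Apply (2.1) to every edge of $B$. Consider a term with $e\ge2$ dashed edges. If these form a matching, the term has type $(e+1,e)$. Otherwise they have a component $H$ with at least three vertices, and expanding the other components gives diagrams of type $(v(H),e(H))$.

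The remaining terms add up to $D_1^b+bD_1^{b-2}D_2$. Since $\zeta^b=1+bc_2\delta+O(\delta^2)$, Lemma 3.5 applies with $q=4$, $h=2$ and $f=u_1^b+bu_1^{b-2}u_2-z^b$. □

### 3.4. Proofs of Propositions 2.4 and 2.5

**The proof of Proposition 2.4.** Choose $t>\sqrt{2v/e}$ so close to $\sqrt{2v/e}$ that $eI_1<\gamma$. Reject when $\Gamma_t$ contains a copy of $H$. This test is label-free.

Consider the copies of $H$ in the complete graph that use exactly $j$ edges of $L_p$. These edges form a forest, so $j\le v-1<e$ and there are $O(p^{v-j})$ such copies. By Lemma 3.4, each lies in $\Gamma_t$ with $P_{L_p}$-probability at most $p^{-(e-j)I_0+o(1)}$. Since
$$v-j-(e-j)I_0<v-j-(e-j)v/e\le0,$$
the size tends to zero.

Under $P_{G_n}$, at least $p^\gamma$ copies lie in $\Gamma_t$ independently, each with probability $p^{-eI_1+o(1)}$. So the power tends to one. □

**The proof of Proposition 2.5.** We use a centered subgraph count, in the spirit of the signed triangles of Bubeck et al. (2016). In case (i), $\lambda\ne0$ because $G_n$ has $O(p)$ triangles. Take $t=\min\{2|\lambda|,\sqrt2\}$, so that
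$$I_1<I_0\le1,\qquad\kappa=I_1+(1-I_0)/2.\tag{3.7}$$

Let $e=3$ in case (i) and $e=2$ in case (ii). Let $g$ be the indicator that three columns span at least $e$ edges of $\Gamma_t$. Let $\mathsf E_i$ integrate the $i$th argument against $N_n(\mathbf 0,\boldsymbol I)$. Define the label-free statistic
$$Q_n=\sum_{|T|=3}\bar g(X_T),\qquad\bar g=(1-\mathsf E_1)(1-\mathsf E_2)(1-\mathsf E_3)g,$$
where $X_T$ denotes the columns indexed by $T$. The following estimates hold for both $G=L_p$ and $G=G_n$.

If $T$ spans $j$ edges of $G$, then $j\le e$, and Lemma 3.4 gives
$$\mu_j:=Eg(X_T)=p^{-(e-j)I_0-jI_1+o(1)}.$$
Up to sign, each of the seven other terms of $\bar g$ takes values in $[0,1]$ and has mean $\mu_i$ for some $i\le\min\{j,1\}$. Therefore both $E|\bar g(X_T)|$ and $E\bar g(X_T)^2$ are at most $p^{o(1)}\mu_j$. For $j=e$, we have $E\bar g(X_T)=(1+o(1))\mu_e$. For $j\le1$, one column is independent of the other two, so $E\bar g(X_T)=0$.

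To bound the variance, let $S$ be a component of the graph induced on a triple $T'$. Then $E[\bar g(X_{T'})\mid X_{T'\setminus S}]$ is constant. For $|S|=1$ this follows from the definition of $\bar g$, and for $|S|=3$ it is trivial. For $|S|=2$, it is a function of one column that is invariant under rotations and positive scalings.

It follows that $\bar g(X_{T'})$ is uncorrelated with $\bar g(X_T)$ unless every such component $S$ is within distance one of $T$. Each triple is thus correlated with only $O(1)$ others. For $j\le2$, there are $O(p^{3-j})$ triples spanning $j$ edges. Writing $N_3$ for the number of triangles of $G$, we obtain from (3.7)
$$\operatorname{Var}Q_n\le p^{o(1)}\big(p^{3-eI_0}+N_3\,p^{-3I_1}\big).\tag{3.8}$$

In case (i), put $\sigma=p^{3(1-I_0)/2}\ge1$, and let $\Theta$ be $\mu_3$ times the number of triangles of $G_n$. By (3.7), $\Theta\ge\sigma p^{\varepsilon+o(1)}$. Triples spanning two edges contribute at most $p^{1-I_0+o(1)}\le\sigma p^{o(1)}$ in absolute value to either mean. So $EQ_n=o(\Theta)$ under $P_{L_p}$, and $EQ_n=(1+o(1))\Theta$ under $P_{G_n}$. By (3.8), both variances are $o(\Theta^2)$.

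In case (ii), $I_0=1$ and $I_1=\kappa<1/4$. Each copy of $L_3$ contributes exactly the same mean under the two hypotheses. Hence the means differ by $p^{1-2\kappa+o(1)}$, while both variances are at most $p^{1+o(1)}$.

In either case, reject when $Q_n$ exceeds the midpoint of the two means. By Chebyshev's inequality, both error probabilities tend to zero. □

## 4. Applications

Let the rows be $N_p(\mathbf 0,\boldsymbol\Sigma)$, and let Assumption 1.2 hold.

**Example 4.1.** Suppose the order of the coordinates is unknown. With $G_n$ as in Corollary 1.5, consider
$$H_0:\boldsymbol\Sigma=\boldsymbol R\text{ up to relabeling}\qquad\text{v.s.}\qquad H_1:\boldsymbol\Sigma=\boldsymbol R_{G_n}\text{ up to relabeling}.$$
Averaging a test over permutations shows that the minimax sum of the two error probabilities is $1-d_n(G_n)$.

For $|\lambda|>\lambda_k$, the statistic $Q_n$ gives a consistent test when $k=3$, and searching $\Gamma_t$ for a $k$-cycle gives one when $k\ge4$. Both take polynomial time for fixed $k$. For $|\lambda|<\lambda_k$, the power of every label-free test exceeds its size by at most $o(1)$. This includes every rejection region based on $J_n$.

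**Example 4.2.** Let $w(\boldsymbol\Sigma)$ be the proportion of coordinates in the largest component of the graph of nonzero correlations. Suppose $0<|\lambda|<\sqrt2$. Choose $k$ with $\lambda_k>|\lambda|$, and take $m\sim p/\log p$ in Corollary 1.5. Then $w(\boldsymbol R)=1$ for large $n$, whereas $w(\boldsymbol R_{G_n})\to0$.

Since $d_n(G_n)\to0$, the two data matrices can be coupled so that, with probability tending to one, each is a column permutation of the other. Hence no estimator of $w$ is consistent uniformly over the relabelings of these two populations. This remains true for $2-\sqrt2<\lambda<\sqrt2$, where, in the setting of Lemma 1.1, the largest entry already detects the dependence.
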